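# A trade-off between fill and conditioning for incomplete Cholesky weights in Lovász theta problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The preconditioned augmented Lagrangian method of Tang and Toh weights its penalty by an approximate inverse of the constraint Gram matrix, which for large problems comes from an incomplete Cholesky factor. We ask how much such a factor can achieve when its ordering, pattern and entries are chosen optimally. For every $\varepsilon>0$, we construct Lovász theta problems on graphs of bounded degree, each with a unique, strictly complementary solution of bounded rank, on which a factor with $s$ nonzeros per column on average reduces the condition number by at most a factor $O(s^\varepsilon)$. This holds for every small diagonal shift, and up to a constant fraction of complete fill. The bound extends to block triangular factors and low-rank corrections. On the same problems, a polynomial weight of the same cost gains a factor exponential in $s$.

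**keywords:** Semidefinite programming, Lovász theta problem, Incomplete Cholesky factorization, Lower bound

## 1 Introduction

Let $G$ be a graph with $n$ vertices and edge set $\mathcal E$, and write $\mathbb S^n_+$ for the positive semidefinite cone and $[n]$ for $\{1,\dots,n\}$. The Lovász theta problem is

$$\max\{\langle \mathbf 1\mathbf 1^\top,X\rangle:\ \operatorname{tr}X=1,\ X_{vw}=0\ \ \forall vw\in\mathcal E,\ X\in\mathbb S^n_+\}.\tag{Theta}$$

We write its $m=|\mathcal E|+1$ equations as $\mathcal A(X)=b$, using the orthonormal coefficient matrices $A_0=I/\sqrt n$ and $A_{vw}=(e_ve_w^\top+e_we_v^\top)/\sqrt2$. Low-rank solvers substitute $X=RR^\top$ [2]. Up to a factor 4, the Gram matrix of the constraint gradients is then

$$M(X):=[\langle A_iR,A_jR\rangle]_{i,j}=[\operatorname{tr}(A_iXA_j)]_{i,j}.$$

It is singular exactly when the linear independence constraint qualification (LICQ) fails, that is, when $X$ is primal degenerate.

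To cope with degeneracy, Tang and Toh [17] proposed a preconditioned augmented Lagrangian method (PALM) with the penalty $\frac\beta2\|\mathcal A(RR^\top)-b\|_W^2$. The weight is $W=(LL^\top)^{-1}$, where $L$ is a Cholesky factor of $M(X)$ plus a small diagonal shift. When the exact factor is too dense, they use an incomplete one. They observe that this usually suffices, and on the theta problem G51 it is more than three times faster. This raises a question: *how much of the effect of the exact weight can be guaranteed with a given number of nonzeros?*

We show that the guaranteed effect is smaller than any power of the fill. On the problems of Theorem 1, a triangular factor with $sm$ nonzeros gains at most a factor $O(s^\varepsilon)$ over the unweighted penalty. In particular, a gain of $m^{2\varepsilon}$ already requires $\Omega(m^2)$ nonzeros, although $M(X)$ has only $O(m)$.

For other matrix classes the answer is very different. Laplacians and block diagonally dominant matrices have nearly linear-size triangular factors that make the condition number bounded [9, 10]. Several negative results are also known.

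- Exact elimination has quadratic fill on most sparse graphs [12], but this does not restrict approximate factors.
- Truss stiffness matrices, which resemble $M(X)$, are as hard to solve as general linear systems [11]. This is a reduction and gives no unconditional bound.
- Closest to our work, Kelner, Koehler, Meka and Rohatgi [8] use nearly singular sparse matrices with no sparse kernel vectors to show that factors of the *inverse* must be dense.

The last result does not apply here, because $L^{-1}$ is allowed to be dense. We have not found in the literature a bound relating the fill of an arbitrary triangular factor to the reduction of the condition number.

Our construction borrows from coding theory. It uses an expander code [15] over the reals, whose local code is an erasure-robust frame [3, 19]. The layering that produces the exponent $\varepsilon$ follows the analysis of such codes by Guruswami, Lee and Wigderson [6], and the link between peeling and triangular form appears in [14].

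Section 2 states the results, Section 3 describes the graphs, and Section 4 concludes. The remaining proofs are in Appendices A and B.

## 2 Weight design and its limits

### 2.1 Gain of a weight

Let $X^*=RR^\top$ be a primal degenerate solution, and put $H:=nM(X^*)$. For $W\succ0$, define

$$\Lambda(W):=\lambda_{\max}(WH),\qquad \omega(W):=\min\{\|y\|_W^2:\ \operatorname{dist}(y,\operatorname{range}H)=1\}.$$

The Hessian of the penalty at $R$ has norm $4\beta\Lambda(W)/n$, so $\Lambda(W)$ limits the step size of gradient descent in the PALM subproblem. The number $\omega(W)$ measures how strongly the penalty acts on residuals that no first-order change of $R$ can cancel. Increasing $\beta$ scales both effects, while a good weight separates them. We therefore define the *gain*

$$g(W):=\omega(W)/\Lambda(W).$$

The unweighted penalty has gain $1/\|H\|$. The exact shifted weight $(H+\delta I)^{-1}$ has gain at least $1/\delta$.

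Let $\kappa(\cdot)$ denote the ratio of the extreme eigenvalues. If $a=\lambda_{\min}(W(H+\delta I))$, then $W\succeq a(H+\delta I)^{-1}$, and so $\omega(W)\ge a/\delta$. Hence

$$\kappa\big(W(H+\delta I)\big)\ \ge\ \frac1{\delta\, g(W)}\qquad\text{for all }\delta>0.\tag{1}$$

### 2.2 Fill analysis

**Theorem 1.** *For every $\varepsilon\in(0,1]$, there are constants $c,C>0$ and arbitrarily large graphs of maximum degree at most $C$ with the following properties.*

*(a) Problem (Theta) has a unique optimal solution $X^*$. It has rank at most $C$, satisfies strict complementarity, and is primal degenerate.*

*(b) Order the constraints arbitrarily, and let $W\succ0$ satisfy*

$$W^{-1}=LL^\top+E,\qquad \operatorname{rank}E\le k,$$

*where $L\in\mathbb R^{m\times m}$ has at most $sm$ nonzeros, $s\ge1$, and $L_{ii'}=0$ whenever $i'>i+cm$. If $(k+1)s\le cm$, then*

$$g(W)\le C\big((k+1)s\big)^\varepsilon .$$

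*(c) For every integer $\ell\ge1$, some polynomial $W\succ0$ of degree $\ell$ in $H$ has $g(W)\ge ce^{c\ell}$. It can be applied to a vector in $O(\ell m)$ operations.*

Part (b) makes no assumption on how $L$ is computed. With $k=0$, it covers zero-fill, threshold, modified and randomized factorizations, as well as block triangular factors with blocks of size up to $cm$. The term $E$ covers any correction of rank $k$ to $W$ or to $W^{-1}$.

The proof is in Appendix B. Its main step shows that every ordering passes through a stage with two properties. First, the constraints eliminated so far leave a linear number of independent motions of a certain vertex set. Second, no motion of that set can be confined, even approximately, to a few of the remaining constraints. The later columns of $L$ have to represent these motions, and sparse columns cannot do so.

### 2.3 Extension to nearby points

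PALM forms its weight at an iterate, where LICQ may hold. The bound persists at such points.

Color $G$ with a bounded number of colors so that vertices at distance one or two get different colors. Let $Z_{vw}=1/n$ if $v$ and $w$ have the same color, and $Z_{vw}=0$ otherwise. Then $Z$ is feasible and $M(Z)=I/n$. Thus $X_\delta:=(X^*+\delta Z)/(1+\delta)$ is a feasible point of bounded rank that satisfies LICQ for every $\delta>0$.

**Corollary 1.** *Let $G$ and $W$ be as in Theorem 1(b), and let $0<\delta\le1$. Let $\widehat M$ be either $M(X_\delta)$, or $M(X)+\delta I/n$ for some $X$ with $\|X-X^*\|_2\le\delta/(2n)$. Then*

$$\kappa(W\widehat M)\ \ge\ c'\,\big((k+1)s\big)^{-\varepsilon}\,\kappa(\widehat M),$$

*where $c'>0$ depends only on $\varepsilon$.*

*Proof.* In the first case, $\widehat M$ is a multiple of $H+\delta I$. In the second, orthonormality of the $A_i$ gives $\|M(X)-M(X^*)\|_2\le\|X-X^*\|_2$. Hence $n\widehat M$ lies between $\frac12(H+\delta I)$ and $\frac32(H+\delta I)$. Now combine (1), Theorem 1(b) and $\kappa(H+\delta I)\le(\|H\|+1)/\delta$. The norm $\|H\|$ is bounded, as shown in Section 3.3. ∎

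## 3 Description of the graphs

The graph consists of an expander, which obstructs the factorization, and a system of triangles, which forces the optimal solution. The three lemmas of this section are proved in Appendix A.

### 3.1 Local frames

For positive integers $K$ and $h$, put

$$r=32Kh,\qquad d=Kr,\qquad t=r-1,\qquad \mu=3\sqrt d.$$

Given unit vectors $q_1,\dots,q_d\in\mathbb R^t$, define the unit vectors $f_i=r^{-1/2}(1,\sqrt t\,q_i)\in\mathbb R^r$. For $T\subset[d]$, let $F_T=\sum_{i\in T}f_if_i^\top$.

**Lemma 1.** *There are absolute constants $K\ge144$ and $\sigma>0$ such that, for all large $h$, a nonempty open set of tuples $(q_1,\dots,q_d)$ satisfies*

- (F1) $\ \frac K2I\prec F_{[d]}\prec2KI$;
- (F2) $\ 0\prec F_T\prec\frac K8I$ *whenever* $|T|=r$;
- (F3) $\ F_T\succ\sigma^2I$ *whenever* $|T|=r+h$.

Put $\gamma=1+(1+\sqrt{2K})/\sigma$ and $\theta=(h/2\mu)^2=h/(1152K^2)$. We fix $h\ge2$ so large that Lemma 1 applies and

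$$\theta^\varepsilon\ge\gamma^2.\tag{2}$$

In particular, $h>2\mu$.

A *triangle* is a set of three vectors of squared norm 2 with sum zero. Its members have pairwise inner product $-1$. A finite union $P$ of triangles is *rigid* if every function $P\to\mathbb R$ that sums to zero on all triangles in $P$ is the restriction of a linear function. Let $\Phi=\{\pm e_a\pm e_{a'}:a\ne a'\}\subset\mathbb R^{2t+1}$.

**Lemma 2.** *For a dense set of tuples $(q_1,\dots,q_d)$, there is a rigid set $P\subset\mathbb Q^{2t+1}$ containing $\Phi$ and all the vectors $p_{+,i}=(1,q_i,0)$ and $p_{-,i}=(-1,0,q_i)$.*

We fix a tuple satisfying both lemmas, together with its set $P$. From now on, constants may depend on these choices, but not on the size parameter $N$ introduced next.

### 3.2 The expander

Let $V_0=\{+,-\}\times[d]\times[N]$ and $n_0=|V_0|=2dN$. The sets $\{(\pm,i)\}\times[N]$ are called *fibers*. Join each $+$ fiber to each $-$ fiber by a perfect matching, and call the resulting graph $G_0=(V_0,\mathcal E_0)$. For $v=(\pm,i,x)$ put $f_v=f_i$, so that each index $i$ occurs once among the neighbors of any vertex. Define $D:(\mathbb R^r)^{V_0}\to\mathbb R^{\mathcal E_0}$ by

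$$(Dz)_{vw}=\langle z_v,f_w\rangle+\langle z_w,f_v\rangle .$$

Let $e(Y,Y')$ be the number of ordered adjacent pairs in $Y\times Y'$.

**Lemma 3.** *For all large $N$, the matchings can be chosen so that*

$$e(Y,Y')\le\frac{2d}{n_0}|Y||Y'|+\mu\sqrt{|Y||Y'|}\qquad\text{for all }Y,Y'\subset V_0,\tag{3}$$

$$\|Dz\|^2\ge\tfrac K4\|z\|^2\qquad\text{for all }z\perp\ker D,\tag{4}$$

*and every element of $\ker D$ is constant on fibers.*

### 3.3 The graph and its optimal solution

List all triangles in $P$, and call them *originals*. For each of the $2d$ labels $(\pm,i)$, append to the list a separate *copy* of an original containing $p_{\pm,i}$.

Define a base graph whose vertices are the pairs consisting of a listed triangle and one of its vectors. Two base vertices are adjacent if their vectors have inner product $-1$ and their triangles are the same list entry, two originals, or a copy and its original.

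Take a 4-regular graph on $[N]$ whose nontrivial eigenvalues have modulus at most $3.5$. Such graphs exist for all large $N$ [4]. The vertices of $G$ are the pairs $(a,x)$, where $a$ is a base vertex and $x\in[N]$. There are two kinds of edges.

- Join $(a,x)$ to $(a',x')$ if $a,a'$ are adjacent and $x,x'$ are equal or adjacent.
- Identify $(\pm,i,x)\in V_0$ with $(a,x)$, where $a$ is the vector $p_{\pm,i}$ in the copy labeled $(\pm,i)$. Then add the edges $\mathcal E_0$.

The two kinds are disjoint, since different copies are not adjacent in the base graph. The degrees are bounded, and $n$, $m$ and $n_0$ are all $\Theta(N)$.

Let $p_v\in P$ be the vector of the vertex $v$, and put $\rho_v=(1,p_v)\in\mathbb R^{2r}$. Then $\|\rho_v\|^2=3$, and $\rho_v\perp\rho_w$ for every edge $vw$. Hence

$$X^*_{vw}:=\langle\rho_v,\rho_w\rangle/(3n)$$

is feasible and has rank $2r$. We have $H=JJ^\top$, where $J$ acts on $u=(u_v)\in(\mathbb R^{2r})^n$ by

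$$(Ju)_{vw}=\frac{\langle u_v,\rho_w\rangle+\langle u_w,\rho_v\rangle}{\sqrt6},\qquad (Ju)_0=\frac{\sum_v\langle u_v,\rho_v\rangle}{\sqrt{3n}}.$$

The rows of $J$ are unit vectors, and row $0$ is orthogonal to the others. Since the degrees are bounded, so is $\|H\|$.

On $V_0$ we can write $\rho_{(\pm,i,x)}=B_\pm(1,q_i)$, with integer matrices $B_\pm$ of full column rank. Also $(1,q_i)=\Delta f_i$ for a fixed invertible diagonal matrix $\Delta$. For $v=(\pm,i,x)$, put $z(u)_v=\Delta B_\mp^\top u_v/\sqrt6$. Each map $u_v\mapsto z(u)_v$ is onto, and

$$(Ju)_{\mathcal E_0}=D\,z(u).\tag{5}$$

## 4 Conclusion

We have shown that bounded degree, low rank, uniqueness and strict complementarity do not guarantee a useful incomplete Cholesky weight for (Theta). The obstruction lies in the triangular form, since a polynomial in the same Gram matrix is an effective weight. This supports the proposal in [17] to look for weights that use the Gram structure without forming the matrix.

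The result is a worst-case one with large constants, so it does not conflict with the experiments in [17]. It bounds gains and condition numbers. It does not bound the running time of PALM or the number of conjugate gradient steps, which can benefit from clustered eigenvalues. It remains open whether $s^\varepsilon$ can be replaced by a power of $\log s$ on a single family of bounded degree.

## A Proofs of Lemmas 1–3

### A.1 Proof of Lemma 1

Choose the $q_i$ independently and uniformly. The vectors $\sqrt r f_i$ are isotropic and subgaussian with an absolute constant. By [18, Theorem 5.39], for $|T|\ge r$, the singular values of the matrix with rows $\sqrt rf_i$, $i\in T$, lie within $C_1\sqrt r+\tau$ of $\sqrt{|T|}$ with probability at least $1-2e^{-c_1\tau^2}$. Here $c_1$ and $C_1$ are absolute.

Take $\tau^2=2r\log(eK)/c_1$, and apply a union bound to $[d]$ and the at most $(eK)^r$ sets of size $r$. With probability tending to one, the eigenvalues of $F_{[d]}^{1/2}$ are $\sqrt K+O(\sqrt{\log K})$, and $\|F_T\|=O(\log K)$ for all $|T|=r$. For a large fixed $K$, this gives (F1) and the upper bound in (F2).

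Fix a unit vector $z=(a,z')$ and put $Y=\sqrt r\langle z,f_i\rangle$. Then $Y=a+\|z'\|\zeta$, where $\zeta$ has an even, unimodal density bounded by $1$. At a point $x$, that density is therefore at most $\min\{1,1/(2|x|)\}$. Treating $\|z'\|\ge\frac12$ and $\|z'\|<\frac12$ separately, we find that $Y$ has density at most $2$ on $[-\frac13,\frac13]$. Thus $\Pr(|Y|\le x)\le4x$ for all $x\geq0$. In particular, any $r$ of the $f_i$ are almost surely independent, which completes (F2).

Integrating this bound gives $\mathbb E\,e^{-Y^2/(4\sigma^2)}\le8\sigma$. By Markov's inequality,

$$\Pr(z^\top F_Tz\le4\sigma^2)\le e^r(8\sigma)^{r+h}\qquad\text{for }|T|=r+h.$$

Fix a $(\sigma/\sqrt{2K})$-net of the sphere with at most $(3\sqrt{2K}/\sigma)^r$ points. If (F1) holds and (F3) fails, the displayed event occurs for some $T$ and some point of the net. The probability of this is at most $2^d(24e\sqrt{2K})^r(8\sigma)^h$. It tends to zero if $\sigma$ is small enough in terms of $K$. Finally, all three conditions are open. ∎

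### A.2 Proof of Lemma 2

We first show that the root system $\Phi$ is rigid. Let $\phi$ sum to zero on its triangles. Take signed coordinate vectors $a_1,\dots,a_5$ on distinct axes, and put $\psi_{ij}=\phi(a_i-a_j)+\phi(a_j-a_i)$. Then $\psi_{ij}+\psi_{jl}+\psi_{li}=0$ for every triple of indices.

Summing over the six triples with exactly one index in $\{1,2\}$, and using the triple $\{3,4,5\}$, gives $\sum_{i\le2<l}\psi_{il}=0$. Summing over the triples $\{1,2,l\}$ then gives $\psi_{12}=0$. So $\phi$ is odd, and $\phi(p+p')=\phi(p)+\phi(p')$ whenever $p$, $p'$ and $p+p'$ are roots. Every positive root is a sum of simple roots whose partial sums are roots. Hence $\phi$ is linear.

Let $\Gamma_l\subset O(l)$ be generated by the signed permutations and the reflection along $(1,1,1,1,0,\dots,0)$. Its elements are rational. The reflection permutes the roots supported in the first four coordinates and fixes those supported outside them. Thus $\Phi\cap O\Phi$ spans $\mathbb R^{2t+1}$ for each generator $O$.

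Consequently, consecutive sets in a chain $\Phi,\ O_1\Phi,\ O_1O_2\Phi,\dots$ share a spanning set. A function that is linear on each of them is therefore given by a single linear function. It follows that every finite subset of $\Gamma_{2t+1}\Phi$ lies in a rational rigid set containing $\Phi$. If $q_i\in\Gamma_te_1$, then $p_{\pm,i}\in\Gamma_{2t+1}\Phi$.

It remains to show that $\Gamma_te_1$ is dense in the sphere. The group $\Gamma_t$ contains the reflections along $(1,1,1,1,0,\dots)$ and $(0,1,1,1,1,0,\dots)$. Twice the cosine of their angle is $3/2$, which is not an algebraic integer, so their product has infinite order. The closure of $\Gamma_t$ therefore has a nonzero Lie algebra, invariant under conjugation by signed permutations. Sign changes act on the matrices $e_ie_j^\top-e_je_i^\top$, $i<j$, by distinct characters. So the Lie algebra contains one of these matrices, and by permutation it contains all of them. Thus the closure contains $SO(t)$. ∎

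### A.3 Proof of Lemma 3

We use the following consequence of [1, Theorem 3] and [7, Proposition 1.1]. Let $a_e$ be finitely many fixed matrices, and let $\pi_e$ be independent uniform $N\times N$ permutation matrices. Then, in probability,

$$\Big\|\sum_ea_e\otimes\pi_e|_{\mathbf 1^\perp}\Big\|\le2\max\Big\{\Big\|\sum_e a_ea_e^\top\Big\|,\Big\|\sum_e a_e^\top a_e\Big\|\Big\}^{1/2}+o(1).$$

Choose the matchings at random. The adjacency matrix and $D^\top D$ both preserve the splitting into vectors constant on fibers and vectors with mean zero on fibers.

Taking $a_{ij}=e_ie_j^\top$ bounds the adjacency matrix by $\mu$ on the mean-zero part. Its constant part has entries $0$ or $1/N=2d/n_0$. This gives (3).

Next take $a_{ij}=e_ie_j^\top\otimes f_jf_i^\top$. By (F1), the resulting norm is at most $3\sqrt K$. Hence, for mean-zero $z$,

$$\|Dz\|^2=\sum_vz_v^\top F_{[d]}z_v+2\sum_{vw\in\mathcal E_0}\langle z_v,f_w\rangle\langle z_w,f_v\rangle\ge\big(\tfrac K2-3\sqrt K\big)\|z\|^2\ge\tfrac K4\|z\|^2.$$

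On the constant part, $D$ is isometric to the map $(Z,Z')\mapsto ZF^\top+FZ'^\top$, where $F$ has rows $f_i^\top$. Composing this map with its adjoint gives $Y\mapsto YFF^\top+FF^\top Y$. Its nonzero eigenvalues exceed $K/2$ by (F1). ∎

## B Proof of Theorem 1

### B.1 Proof of part (a)

We use a dual certificate, as in the uniqueness criteria of [5]. For a partition $\mathcal P$ of the vertices into 3-cliques, put

$$S_{\mathcal P}=\frac n3\sum_{T\in\mathcal P}\mathbf 1_T\mathbf 1_T^\top-\mathbf 1\mathbf 1^\top.$$

By Cauchy–Schwarz, $S_{\mathcal P}\succeq0$, and its kernel consists of the functions with equal sums on all $T\in\mathcal P$. It is a dual slack matrix with dual value $n/3$. One such partition, which we call standard, consists of the listed triangles in each layer $x\in[N]$.

Let $S$ be the average of $S_{\mathcal P}$ over all such partitions. The vectors $p_v$ sum to zero on every 3-clique, so $SX^*=0$ and $X^*$ is optimal.

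Let $\phi\in\ker S$ have mean zero. Then $\phi$ sums to zero on every clique of every partition. Two vertices with the same vector can be exchanged in the standard partition in each of the following cases:

- they lie in the same layer and in two originals;
- they lie in the same layer, in a copy and its original;
- they have the same base vertex and lie in adjacent layers.

Hence $\phi(v)$ depends only on $p_v$, and by rigidity it is linear in $p_v$. Thus $\ker S=\operatorname{range}X^*$, which is strict complementarity.

Every optimal $X$ therefore has the form $X_{vw}=\rho_v^\top\Sigma\rho_w$ for a symmetric $\Sigma$, which we index from $0$. For distinct $i,j,l$ and any signs, some edge joins the roots $\epsilon_1e_i+\epsilon_2e_j$ and $-\epsilon_1e_i+\epsilon_3e_l$. Its constraint reads

$$\Sigma_{00}-\Sigma_{ii}+\epsilon_2\Sigma_{0j}+\epsilon_3\Sigma_{0l}-\epsilon_1\epsilon_2\Sigma_{ij}+\epsilon_1\epsilon_3\Sigma_{il}+\epsilon_2\epsilon_3\Sigma_{jl}=0.$$

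So $\Sigma$ is a multiple of $I$, and the trace constraint gives $X=X^*$. Finally, by (5), the $dn_0/2$ rows of $J$ indexed by $\mathcal E_0$ have rank at most $rn_0$. Hence $H$ is singular. ∎

### B.2 Motions of a dense subgraph

**Lemma 4.** *Suppose a subgraph of $G_0$ has vertex set $U$ and minimum degree at least $r+2h$. Let $\mathcal F\subset\mathcal E_0$ contain none of its edges, and let $|\mathcal F|\le\nu$ with $1\le\nu\le\mu n_0/(8d)$. Then, for every $z$,*

$$\min_{z'\in\ker D}\|(z-z')_U\|^2\le\gamma^2(4\nu)^\varepsilon\sum_{e\in\mathcal E_0\setminus\mathcal F}(Dz)_e^2.$$

*Proof.* Write $\eta^2$ for the sum on the right. For sets of size at most $4\nu$, (3) gives

$$e(Y,Y')\le2\mu\sqrt{|Y||Y'|}.\tag{6}$$

Start with the set of endpoints of $\mathcal F$, and repeatedly add any vertex that has more than $h$ neighbors in the current set. The set cannot double from a size $a>0$ to $2a$, since (6) would then give $2ha<4\mu a$. So the final set $Y$ has at most $4\nu$ vertices, and every vertex of $O=V_0\setminus Y$ has at most $h$ neighbors in $Y$.

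Subtract from $z$ the element of $\ker D$ that best approximates it on $O$. This does not change $Dz$. Afterwards $z_O$, extended by zero, is orthogonal to $\ker D$. No edge inside $O$ belongs to $\mathcal F$. Applying (4) to $z_O$, and (F2) to the edges from $O$ to $Y$, gives

$$\tfrac K4\|z_O\|^2\le\|Dz_O\|^2\le\eta^2+\tfrac K8\|z_O\|^2.$$

Hence $\|z_O\|\le\eta$.

Let $Y_0=Y\cap U$, and let $Y_{i+1}$ consist of the vertices of $Y_i$ with more than $h$ neighbors in $Y_i$. By (6), $|Y_{i+1}|\le|Y_i|/\theta$. So $Y_i$ is empty for $i=\lfloor\log_\theta(4\nu)\rfloor+1$.

Put $a_i=\|z_{U\setminus Y_i}\|$, so that $a_0\le\eta$. Each $v\in Y_i\setminus Y_{i+1}$ has at least $r+h$ subgraph edges $vw$ with $w\in U\setminus Y_i$. These edges lie outside $\mathcal F$, and on them

$$\langle z_v,f_w\rangle=(Dz)_{vw}-\langle z_w,f_v\rangle.$$

Take Euclidean norms over all these edges, using (F3) on the left and (F1) on the right. This gives

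$$\sigma\|z_{Y_i\setminus Y_{i+1}}\|\le\eta+\sqrt{2K}\,a_i.$$

By induction, $a_i\le\gamma^i\eta$. The claim now follows from (2). ∎

### B.3 A critical stage in every ordering

**Lemma 5.** *There are constants $\alpha\in(0,1]$ and $C_2$ such that, for all large $N$ and every ordering of the constraints, some index $j$ and some linear map $Q$ on $\mathbb R^m$ have the following properties.*

*(i) If $y_{[j]}=0$ and $|\operatorname{supp}y|\le\alpha m$, then*

$$\|Qy\|^2\le C_2|\operatorname{supp}y|^\varepsilon\operatorname{dist}(y,\operatorname{range}H)^2.$$

*(ii) There is a subspace $\mathcal U$ of dimension at least $\alpha m$ such that $(Ju)_{[j]}=0$ and $\|QJu\|\ge\alpha\|u\|$ for all $u\in\mathcal U$.*

*Proof.* For a given $j$, let $\mathcal E'$ be the set of edges of $\mathcal E_0$ among the first $j$ constraints. Repeatedly delete from $(V_0,\mathcal E')$ a vertex of degree less than $r+2h$, and let $U$ be the set that remains. Choose the first $j$ for which $U\ne\emptyset$. It exists because $d\ge r+2h$.

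Let $Qy$ be the component of $z(J^\dagger y)_U$ orthogonal to $(\ker D)_U$, where $J^\dagger$ is the pseudoinverse.

For (i), put $\mathcal F=\mathcal E_0\cap\operatorname{supp}y$, which is disjoint from $\mathcal E'$. By (5), $Dz(J^\dagger y)$ agrees with $JJ^\dagger y-y$ on $\mathcal E_0\setminus\mathcal F$. So Lemma 4 gives (i) once $\alpha m\le\mu n_0/(8d)$.

We prove (ii) in three steps.

*Step 1: counting the edges inside $U$.* By (3), $r+2h\le2d|U|/n_0+\mu$. Hence $|U|\ge n_1:=n_0/(2K)=rN$. By the minimality of $j$, every nonempty subgraph of $(V_0,\mathcal E')$ has a vertex of degree at most $r+2h$. Delete such vertices from $U$ until $n_1$ remain. By (3), these span at most $(r+\mu)n_1/2$ edges. The number of edges of $\mathcal E'$ inside $U$ is therefore at most

$$(r+2h)(|U|-n_1)+\tfrac12(r+\mu)n_1\le(r+2h)|U|-\tfrac12rn_1=(r+2h)|U|-8hn_0.$$

*Step 2: counting the motions.* The equations $(Dz)_e=0$ on these edges leave a space of vectors $z_U$ of dimension at least $8hn_0-2h|U|$. Restore the vertices outside $U$ in the reverse order of their deletion. Each brings fewer than $r+2h$ edges. By (F2), we can choose $z_v$, linearly in the values already chosen, to satisfy all but at most $2h$ of their equations.

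Now impose the omitted equations, of which there are at most $2h(n_0-|U|)$. This leaves a space of dimension at least $6hn_0$ on which $(Dz)_{\mathcal E'}=0$ and $z\mapsto z_U$ is injective.

Lift these $z$ linearly to vectors $u$ supported on $V_0$ with $z(u)=z$. Along edges outside $\mathcal E_0$, a vertex $v\in V_0$ sees only two distinct vectors $\rho_w$, namely those of the other members of its triangle. Require $u_v$ to be orthogonal to both. This costs at most $2n_0$ dimensions. We obtain a space of dimension at least $5hn_0$ on which $Ju$ vanishes at all edge constraints in $[j]$ and $u\mapsto z(u)_U$ is injective.

*Step 3: making the injectivity quantitative.* We use an integrality argument of Lück [13]. Let $B_1$ consist of the edge rows of $J$ in $[j]$, multiplied by a constant that makes them integral. Let $B$ be $B_1$ together with the rows $u\mapsto B_\mp^\top u_v$ for $v=(\pm,i,x)\in U$. Then $B$ is an integer matrix of bounded norm. By Step 2,

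$$\operatorname{rank}B\ge\operatorname{rank}B_1+5hn_0.$$

The product of the nonzero eigenvalues of $B^\top B$ is a positive integer. So, for $0<\eta<1$, at most $2rn\log\|B\|/\log(1/\eta)$ singular values of $B$ lie in $(0,\eta)$. For a small constant $\eta$, this number is at most $hn_0$.

The span of the right singular vectors with singular value at least $\eta$ thus meets $\ker B_1$ in dimension at least $4hn_0$. On this intersection, $\|z(u)_U\|\ge\eta'\|u\|$ for a constant $\eta'>0$.

Finally, impose $(Ju)_0=0$ and $z(u)_U\perp(\ker D)_U$. These are at most $1+2dr$ conditions, so for large $N$ the resulting space $\mathcal U$ has dimension at least $3hn_0$. By (5), $z(\ker J)\subset\ker D$, and hence $QJu=z(u)_U$ on $\mathcal U$. Since $m=\Theta(n_0)$, (ii) holds for a small constant $\alpha$. ∎

### B.4 Proof of part (b)

Take $c\le\alpha^2/8$, and let $j$, $Q$ and $\mathcal U$ be as in Lemma 5. Write $\Lambda=\Lambda(W)$, so that $\|Ju\|_W^2\le\Lambda\|u\|^2$ for all $u$.

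Call a column of $L$ *heavy* if it has more than $8s/\alpha$ nonzeros. At most $\alpha m/8$ columns are heavy. Put $j'=\min\{m,j+\lfloor cm\rfloor\}$, and let $T$ index the columns after $j'$ that are not heavy. These columns vanish on the rows $[j]$.

*The columns in $T$ represent many motions.* For $u\in\mathcal U$, put $\xi=L^\top WJu$. Impose $EWJu=0$, which is at most $k$ conditions. Then

$$L\xi=Ju,\qquad\|\xi\|^2=\|Ju\|_W^2\le\Lambda\|u\|^2.$$

The leading $j\times j$ block of $LL^\top+E$ is positive definite, so the first $j$ rows of $L$ have rank at least $j-k$. These rows are supported in $[j']$ and annihilate $\xi$. Hence $\xi_{[j']}$ lies in a fixed space of dimension at most $cm+k$.

Impose also $\xi_{[j']}=0$, and $\xi_i=0$ for every heavy column $i$. In total we have imposed at most $2k+cm+\alpha m/8\le\alpha m/2$ conditions. The map $u\mapsto\xi$ is injective on the remaining space, because $\|QL\xi\|\ge\alpha\|u\|$. We obtain a subspace of $\mathbb R^T$ of dimension at least $\alpha m/2$ on which $\|QL\xi\|^2\ge\alpha^2\|\xi\|^2/\Lambda$.

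By the Courant–Fischer theorem, there is an orthogonal projector $\Pi$ on $\mathbb R^T$, of rank $p\ge\alpha m/2$, such that

$$\|QL\xi\|^2\ge\frac{\alpha^2}{\Lambda}\,\xi^\top\Pi\xi\qquad\text{for all }\xi\in\mathbb R^T.\tag{7}$$

*A sparse combination of these columns bounds the gain.* The restricted invertibility theorem [16] states, in particular, that a projector of rank $p$ on $\mathbb R^T$ has a principal submatrix of order $\lfloor p/4\rfloor$ with least eigenvalue at least $p/(4|T|)$. Here $p/(4|T|)\ge\alpha/8$ and $k+1\le cm\le p/4$.

Choose $k+1$ indices of this submatrix, and a unit vector $\xi$ supported on them with $EWL\xi=0$. Put $y=L\xi$. By (7),

$$\|Qy\|^2\ge\frac{\alpha^3}{8\Lambda}.\tag{8}$$

Since $EWy=0$, we have $\|L^\top Wy\|=\|y\|_W$. Hence $\|y\|_W^2=\xi^\top L^\top Wy\le\|y\|_W$, so that $\|y\|_W\le1$. It follows that

$$\operatorname{dist}(y,\operatorname{range}H)^2\le1/\omega(W).$$

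Moreover, $y_{[j]}=0$ and $|\operatorname{supp}y|\le8(k+1)s/\alpha\le\alpha m$. Combining Lemma 5(i) with (8) gives

$$g(W)=\frac{\omega(W)}\Lambda\le\frac{8C_2}{\alpha^3}\Big(\frac{8(k+1)s}\alpha\Big)^\varepsilon.\qquad∎$$

### B.5 Proof of part (c)

We show that the nonzero eigenvalues of $H$ are bounded away from zero. Row $0$ of $J$ contributes the eigenvalue $1$. Let $J_1$ consist of the other rows.

The edges between any two fibers $\{a\}\times[N]$ and $\{a'\}\times[N]$ form a regular bipartite graph. So $J_1^\top J_1$ preserves the splitting into vectors constant on fibers and vectors with mean zero on fibers. On the constant part, it is a fixed matrix independent of $N$.

Let $u$ have mean zero on fibers. The edges over a base edge $aa'$ form a 5-regular bipartite graph whose nontrivial singular values are at most $4.5$. Their contribution to $\|J_1u\|^2$ is therefore at least

$$\frac1{12}\sum_{x\in[N]}\big(\langle u_{(a,x)},\rho_{a'}\rangle^2+\langle u_{(a',x)},\rho_a\rangle^2\big).$$

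By Lemma 3, the edges $\mathcal E_0$ contribute at least $\frac K4\|z(u)\|^2$. Let $\Pi_v$ be the projector onto the span of the vectors $\rho_w$ of the neighbors of $v$. It depends only on the fiber of $v$. Adding the contributions gives $\|J_1u\|^2\ge c_2\sum_v\|\Pi_vu_v\|^2$ for a constant $c_2>0$. Since $J_1u$ depends only on the vectors $\Pi_vu_v$, the nonzero eigenvalues on the mean-zero part are at least $c_2$.

Thus the spectrum of $H$ lies in $\{0\}\cup[\lambda_-,\lambda_+]$ for constants $0<\lambda_-<\lambda_+$. Take

$$W=I+\Big(\frac{\lambda_+I-H}{\lambda_+-\lambda_-}\Big)^\ell.$$

Then $W\succ0$, $\Lambda(W)\le2\lambda_+$ and $\omega(W)\ge(\lambda_+/(\lambda_+-\lambda_-))^\ell$. Since $H$ has $O(m)$ nonzeros, applying $W$ costs $O(\ell m)$ operations. This completes the proof of Theorem 1. ∎
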